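# COUNTING THE STABLE EQUILIBRIA OF RANDOM BIMATRIX GAMES VIA INVARIANT FLAGS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Amortized solvers for parametric games are often trained on equilibria produced by a first-order method. We ask how many equilibria of a large game can attract such a method, and how mixed they can be. An $n\times n$ Gaussian game has exponentially many equilibria on average. We prove that, with high probability, the number that are stable under entropic Mirror-Prox is
$$\exp\Big(\big(\tfrac1{2\pi^2}+o(1)\big)(\log\log n)^3\Big),$$
and that the largest support among them is $\big(\tfrac{27}{8\pi^2}+o(1)\big)(\log\log n)^2$. This holds for every step size in $(0,1]$, and no other step size improves either constant. For small-step Euclidean extragradient, the largest support is only $2\log_2\log n+O(1)$. We also show that stable equilibria exist simultaneously for all instances of a random affine family, and carry a Wasserstein-Lipschitz solution distribution. The main technical result is a large deviation estimate at speed $m^{3/2}$ for the spectrum of an $m\times m$ random matrix product.

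## 1 INTRODUCTION

A parametric variational inequality can have many solutions. Anonymous (2026) propose learning a distribution over them by flow matching and selecting among samples afterwards. Their largest benchmark is an affine family of bimatrix games, labeled by entropic Mirror-Prox with random restarts. They report that these labels have median support one. Their theory also assumes that the label distribution is Wasserstein-Lipschitz in the parameter.

Even a perfect sampler reproduces only what the labeler supplies. This raises two questions. *Which part of the equilibrium set can the labeler reach? Does that part carry a Lipschitz solution distribution?*

We answer both for Gaussian payoffs. Here the expected number of equilibria grows exponentially and is dominated by supports of size about $0.316n$ (McLennan & Berg, 2005). Pure equilibria are stable, but they exist only with limiting probability $1-1/e$ (Goldberg et al., 1968). We locate the stable set between these extremes and find that its size depends on the geometry of the solver.

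**Contributions.** (i) We determine the decay rate of the probability that an equilibrium with a given support size is stable, for Mirror-Prox and for extragradient. (ii) We derive high-probability asymptotics, with sharp leading constants, for the logarithm of the number of stable equilibria and for their largest support. (iii) We construct Lipschitz distributions on stable equilibria over an entire random affine family.

## 2 RELATED WORK

**Equilibria of random games.** The closest work is Bárány et al. (2007). They relate equilibria to facets of random polytopes and prove, by a second moment argument, that equilibria with supports of size two exist with high probability. We use their viewpoint, add stability, and let the support grow. Neither they nor McLennan & Berg (2005) count stable equilibria. Dynamics in random games have been studied for reinforcement learning (Galla & Farmer, 2013), best responses (Karelas et al., 2026), and small evolutionary games (Song et al., 2026).

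**Stability of mixed equilibria.** Under continuous-time regularized learning, only strict equilibria are asymptotically stable (Vlatakis-Gkaragkounis et al., 2020). So & Ma (2025) study a weaker notion of stability. Extrapolation can stabilize mixed equilibria, and spectral criteria for optimistic methods appear in Daskalakis & Panageas (2018), de Montbrun & Renault (2022), and Hadiji & Sachs (2026). Lemma B.1 and Proposition 3.1 are routine statements of this kind. We know of no earlier count of the equilibria that meet such a criterion in large random games.

**Real spectra of random matrices.** An $m\times m$ Gaussian matrix, or a product of a fixed number of them, has real spectrum with probability $e^{-\Theta(m^2)}$ (Edelman, 1997; Forrester, 2014). Our extragradient calculation follows that line. Reddy (2016) studies real spectra of isotropic products through their QR factors. Lemma B.3 is a form of the real Schur change of variables, obtained by counting fixed flags as in Dedieu & Shub (2003). The speed $m^{3/2}$ arises here because the equilibrium's own probabilities rescale the matrix.

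## 3 PROBLEM SETUP AND STABILITY

**Games.** A *Gaussian game* consists of $A,B\in\mathbb R^{n\times n}$ with independent standard normal entries. Its equilibria $z=(x,y)$ solve the variational inequality on $\Delta_n\times\Delta_n$ with operator $F(z)=-(Ay,B^\top x)$.

Almost surely the game is nondegenerate. The two supports of an equilibrium then have a common size $k$, unused actions are strictly worse, and each pair of supports carries at most one equilibrium. We write
$$m=k-1,\qquad L=\log\log n.$$
"With high probability" means with probability tending to one.

**Solvers.** Both methods iterate
$$T_\eta(z)=\operatorname{Prox}_z\big(-\eta F(\operatorname{Prox}_z(-\eta F(z)))\big).$$
For extragradient (EG; Korpelevich, 1976), $\operatorname{Prox}_z(g)$ is the Euclidean projection of $z+g$. For entropic Mirror-Prox (MP; Nemirovski, 2004), it multiplies $z_i$ by $e^{g_i}$ and normalizes each player's strategy.

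An equilibrium is **$\eta$-stable** if $DT_\eta(z)$ has spectral radius below one. The following fact, proved in Appendix B.1, connects this definition to labeling.

**Proposition 3.1.** *Fix $\eta>0$ and start MP from a distribution with positive density. For almost every game, the equilibria to which MP converges with positive probability are exactly the $\eta$-stable ones.*

## 4 THEORETICAL ANALYSIS

We first study one equilibrium, then all equilibria of a game, and finally a family of games. The proofs are in Appendix A and use the lemmas of Appendix B.

### 4.1 Stability of a Single Equilibrium

Let $\mathbb P_*$ denote probability conditional on two given supports of size $m+1$ carrying an equilibrium. The probabilities below do not depend on $n$. Put
$$\gamma=\sqrt{8\pi^2/27}.$$

**Theorem 4.1 (Stability Probabilities).** *As $m\to\infty$, the following hold.*

*(a) **Mirror-Prox.** Both $\mathbb P_*(\eta\text{-stable for all }\eta\in(0,1])$ and $\mathbb P_*(\eta\text{-stable for some }\eta>0)$ equal $\exp(-(\gamma+o(1))m^{3/2})$.*

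*(b) **Extragradient.** We have $\mathbb P_*(\eta\text{-stable for all sufficiently small }\eta)=2^{-m^2/2+O(m)}$. Moreover, $\mathbb P_*(\eta\text{-stable for some }\eta>0)\le e^{-cm^2}$ for an absolute constant $c>0$.*

Stability forces $m$ eigenvalues to lie near the negative axis, which is costly because eigenvalues repel. Under MP, a strategy whose probabilities span a range $e^{\Theta(\sqrt m)}$ spreads the eigenvalues over many scales and weakens this repulsion. Such strategies are rare, and $\gamma$ is the optimal sum of the two costs.

### 4.2 Number and Supports of Stable Equilibria

**Theorem 4.2 (The Stable Set).** *For a Gaussian game, the following hold as $n\to\infty$.*

*(a) **Mirror-Prox.** Let $\mathcal E$ contain every equilibrium that is $\eta$-stable for all $\eta\in(0,1]$, and only equilibria that are $\eta$-stable for some $\eta>0$. Then, in probability,*
$$\frac{\log|\mathcal E|}{L^3}\to\frac1{2\pi^2},\qquad \frac{\max_{z\in\mathcal E}k(z)}{L^2}\to\frac{27}{8\pi^2}.$$
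*With high probability, all but a vanishing fraction of $\mathcal E$ have support size $(3/(2\pi^2)+o(1))L^2$.*

*(b) **Extragradient.** Let $\mathcal E$ consist of the equilibria that are $\eta$-stable for all sufficiently small $\eta$. With high probability,*
$$\log_2|\mathcal E|=\tfrac12(\log_2\log n)^2+O(L),\qquad \max_{z\in\mathcal E}k(z)=2\log_2\log n+O(1).$$
*Every equilibrium that is stable at some step size has support size $O(L)$, also with high probability.*

In particular, almost all large games have stable mixed equilibria, including games with no pure equilibrium. The upper bounds in (a) hold even if the step size is tuned separately for each equilibrium.

### 4.3 Parametric Guarantee

Fix a compact set $\mathcal W\subset\mathbb R^d$. Let $A(w)=A_0+\sum_{i=1}^dw_iA_i$ and $B(w)=B_0+\sum_{i=1}^dw_iB_i$, where the $(A_i,B_i)$ are independent Gaussian games.

**Theorem 4.3 (Lipschitz Distributions on Stable Equilibria).** *With high probability, there are probability measures $p(\cdot\mid w)$, $w\in\mathcal W$, with the following properties.*

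*(a) **Stability.** For every $w$, the measure $p(\cdot\mid w)$ is supported on exact equilibria of support size $2d+2$ that are $\eta$-stable under both methods for all $\eta\in(0,1]$.*

*(b) **Regularity.** For all $w,w'\in\mathcal W$,*
$$\mathbb W_1\big(p(\cdot\mid w),p(\cdot\mid w')\big)\le C_{\mathcal W}(\log n)^2\|w-w'\|.$$

Thus Assumption A3 of Anonymous (2026) can be met using only equilibria that attract their labeler. We do not claim that random restarts produce this particular distribution.

## 5 CONCLUSION

First-order solvers are attracted to a small, sparse part of the equilibrium set of a Gaussian game. With high probability this part is nonempty throughout a random affine family. Its largest support has order $\log\log n$ in Euclidean geometry and $(\log\log n)^2$ in entropic geometry.

**Future work.** Our results concern exact limits and local stability. They do not determine basin volumes or convergence times, and the asymptotics are too slow to give numerical predictions at $n=50$. Estimating the basins, and treating correlated or non-Gaussian payoffs, are natural next problems.

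## A PROOFS OF MAIN THEOREMS

**Notation.** Fix supports $I,J$ of size $k\ge2$. Let $U$ be a $k\times m$ matrix whose orthonormal columns span $\mathbf 1^\perp$. Let $v$ and $u$ be the unit vectors with positive coordinate sum spanning the kernels of $U^\top A_{IJ}$ and $U^\top B_{IJ}^\top$. Write
$$U^\top A_{IJ}=GV_v^\top,\qquad U^\top B_{IJ}^\top=HV_u^\top,$$
where the columns of $V_v$ are a measurably chosen orthonormal basis of $v^\perp$, and likewise for $V_u$. An equilibrium on $(I,J)$ must have $x=u/\sum u_i$ and $y=v/\sum v_j$.

Put $P_x=\mathrm{Id}$ for EG and $P_x=U^\top(\operatorname{diag}x-xx^\top)U$ for MP. Define
$$C_u=V_u^\top UP_x,\qquad C_v=V_v^\top UP_y,\qquad M=C_uGC_vH.$$
By Lemma B.1, the spectrum of $M$ decides stability. Lemma B.2 gives its law, which does not depend on $n$.

List the eigenvalues by decreasing modulus as $\lambda_j=-|\lambda_j|e^{i\theta_j}$, with $|\theta_j|\le\pi$, and set $t_j=\log|\lambda_1/\lambda_j|$. Stability at some step size implies
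$$|\theta_j|\le\min\{1/3,\,2e^{-t_j/2}\}\qquad\text{for all }j.\tag{1}$$

A random matrix is *isotropic* if its law is invariant under left and right orthogonal multiplication. For an independent Haar orthogonal matrix $O$, the matrix $\widetilde M=OM$ is isotropic and has the same spectral law as $M$.

We write $r_j(X)>0$ for the diagonal entries of the triangular QR factor of $X$, and $\chi_\nu$ for a chi variable with $\nu$ degrees of freedom. Finally, let
$$\psi(t)=-\log(1-e^{-t}),\qquad\text{so that}\qquad \int_0^\infty\psi=\pi^2/6.$$

### A.1 Proof of Theorem 4.1

Every real matrix has a real Schur form with eigenvalues in order of decreasing modulus and with $2\times2$ blocks only for nonreal pairs. There are at most $2^m$ block patterns $\mathbf b$. Under (1), every factor $|1-\lambda_j/\lambda_i|$ with $i<j$ is at most one, by Lemma B.4(a). Lemma B.3 therefore gives
$$\mathbb P_*\big((1)\big)\le\sum_{\mathbf b}\mathbb E\big[\mathbf 1_{\mathcal S}\,e^{-\mathcal H}\big],\qquad \mathcal H=-\sum_{j\ge i+2}\log|1-\lambda_j/\lambda_i|.\tag{2}$$
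On the right, the $\lambda_j$ are the eigenvalues of the matrix $\kappa R$ in that lemma. The event $\mathcal S$ says that they are ordered, satisfy (1), and are nonreal in each $2\times2$ block.

**(a) Upper bound.** Let $\Theta(X)=\|X\|^m/|\det X|\ge1$. This function is submultiplicative. Since $\kappa R$ has the singular values of $\widetilde M$,
$$e^{\sum t_j}\le\Theta(C_u)\Theta(G)\Theta(C_v)\Theta(H).$$
Fix $\beta\in(0,1)$, and let $G_0$ be an $m\times m$ standard Gaussian matrix. Lemma B.2 gives
$$\mathbb E\,\Theta(G)^\beta\le\mathbb E\,\Theta(G)=\frac{\mathbb E\|G_0\|^m}{\mathbb E|\det G_0|}=e^{O(m\log m)}.$$
By the interlacing in the same lemma and the Dirichlet integral,
$$\mathbb E\,\Theta(C_u)^\beta\le\mathbb E\prod_iu_i^{-\beta}=\frac{\Gamma(k/2)}{\Gamma(k(1-\beta)/2)}\Big(\frac{\Gamma((1-\beta)/2)}{\Gamma(1/2)}\Big)^k=e^{O(m\log m)}.$$
Now (2), independence, and Lemma B.4(b) yield
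$$\mathbb P_*\big((1)\big)\le\exp\big(-(\gamma\sqrt\beta-o(1))m^{3/2}\big).$$
Let $\beta\uparrow1$.

**(a) Lower bound.** Fix $f\in C^2[0,1]$ with $f(0)=0$ and $f'>0$, and put $\tau_j=\sqrt k\,f(j/k)$. Let $\mathcal U$ be the set of directions of vectors $g$ with $1\le e^{\tau_j}g_j\le1+1/k$ for all $j$. Under $\mathbb P_*$, the vector $u$ is the direction of a vector of independent half-normal variables. Hence
$$\mathbb P_*(u\in\mathcal U)\ge\exp\Big(-\Big(\int_0^1 f+o(1)\Big)k^{3/2}\Big).\tag{3}$$

We claim that, uniformly over $u\in\mathcal U$ and $\|v-\mathbf 1/\sqrt k\|\le2k^{-2}$,
$$\mathbb P_*\big(\operatorname{spec}M\subset(-1,0)\mid u,v\big)\ge\exp\Big(-\Big(\frac{\pi^2}6\int_0^1\frac1{f'}+o(1)\Big)k^{3/2}\Big).\tag{4}$$

Factor $\widetilde M$ by successive QR decompositions from the right. Its triangular factor is distributed as the product of independent triangular factors of $C_uO$, $G$, $C_vO'$ and $H$, where $O,O'$ are Haar. Its diagonal is therefore
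$$r_j=r_j(C_uO)\,r_j(C_vO')\,\chi_{k-j+1}\chi'_{k-j+1}.\tag{5}$$
By interlacing, the singular values of $C_v$ are $(1+O(k^{-3/2}))/k$. Those of $C_u$ are proportional to $(1+O(k^{-1/2}))e^{-\tau_j}$, and $\|C_u\|=O(k^{-1/2})$.

Set $b=\lceil k^{0.51}\rceil$, and call $j$ *interior* if $2b\le j\le m-2b$. With probability tending to one, three things hold.

1. We have $\|\widetilde M\|=O(k^{-1/2})<1$, because $\|G\|,\|H\|=O(\sqrt k)$.
2. All gaps $|\log(r_i/r_j)|$ exceed $k^{-3}$, because each $\log\chi_{k-j+1}$ has density $O(\sqrt k)$.
3. For interior $j$,
$$\log r_j=\mathrm{const}-\tau_j+\tfrac12\log\big(j(k-j)\big)+O(k^{-0.1}).$$

For the third statement, apply Lemma B.5 to $r_j(C_uG_0)=r_j(C_uO)\chi_{m-j+1}$. For interior $j$, this chi variable and those in (5) all equal $(1+O(k^{-0.1}))\sqrt{k-j}$. Also $r_j(C_vO')$ lies between the extreme singular values of $C_v$.

On this event we bound $\sum_{i<j}\psi(|\log(r_i/r_j)|)$. Every term is $O(\log k)$, and each unit interval contains $O(\sqrt k)$ interior values $\log r_j$. Pairs with a non-interior index thus contribute $O(b^2\log k)$. Pairs with $j-i\le k^{0.45}$ contribute $O(k^{1.45}\log k)$.

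For all other pairs, $\log(r_i/r_j)=(1+o(1))(\tau_j-\tau_i)$ uniformly. Indeed, $\tau_j-\tau_i\gg k^{-0.1}$, and the increments of $\log(j(k-j))$ are $O(1/b)=o(k^{-1/2})$. For fixed $i$, comparison with $\int\psi$ bounds the contribution of these pairs by
$$\big(\pi^2/6+o(1)\big)\sqrt k/f'(i/k).$$
Since $|1-r_j/r_i|\ge e^{-\psi(|\log(r_i/r_j)|)}$, summing over $i$ and using (10) proves (4).

The condition on $v$ has probability $e^{-O(k\log k)}$. Take $f'(s)=\sqrt{\pi^2/(6(1+\delta-s))}$ and let $\delta\downarrow0$. The two constants in (3) and (4) each tend to $\frac23\sqrt{\pi^2/6}=\gamma/2$. Lemma B.1(a) completes the proof of (a).

**(b) The product $GH$.** We first compute the probability $q_m$ that $GH$ has only negative eigenvalues. Its QR diagonal consists of independent products $\chi_\nu\chi'_\nu$, for $\nu=m+1,\dots,2$. Such a product has density $r^{\nu-1}K_0(r)/(2^{\nu-2}\Gamma(\nu/2)^2)$, where $K_0$ is the modified Bessel function. By (9),
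$$q_m=\frac{2^{-m(m+1)/2}}{\prod_{j=1}^m\Gamma(\frac{j+1}2)^2}\int_{r_1>\dots>r_m>0}\prod_{i<j}(r_i-r_j)\prod_jr_jK_0(r_j)\,dr.$$
The standard integral representation of $K_0$ reads
$$K_0(r)=\sqrt{\pi/(2r)}\,e^{-r}\,\mathbb E\big(1+Y/(2r)\big)^{-1/2},\qquad Y\sim\mathrm{Gamma}(1/2).$$
The expectation lies between $e^{-1/(8r)}$ and $1$. The Wishart normalization (Muirhead, 1982) is
$$\int_{r_1>\dots>r_m>0}\prod_{i<j}(r_i-r_j)\prod_jr_j^{1/2}e^{-r_j}\,dr=\pi^{-m/2}\prod_{j=1}^m\Gamma(\tfrac j2+1)\Gamma(\tfrac j2).$$
Under the normalized integrand, the $2r_j$ are the eigenvalues of a Wishart matrix with $m+2$ degrees of freedom, so $\mathbb E\sum1/r_j=2m$. Each ratio $\Gamma(\frac j2+1)\Gamma(\frac j2)/\Gamma(\frac{j+1}2)^2$ lies in $[1,2]$. Jensen's inequality now gives $q_m=2^{-m^2/2+O(m)}$.

Next apply (2) to $GH$. For $j\le m/2$, the independent variables $r_j$ lie in $[m/4,2m]$ except with probability $e^{-cm}$ each. Outside an event of probability $e^{-c'm^2}$, at most $m/10$ of them fail.

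On $\mathcal S$, each $|\lambda_j|$ is the geometric mean of the $r_i$ in its block. So at least $m/4$ moduli lie in $[m/4,2m]$, and Lemma B.4(a) gives $\mathcal H\ge c''m^2$. On the exceptional event we use $\mathcal H\ge0$. Thus $GH$ satisfies (1) with probability $e^{-\Omega(m^2)}$.

**(b) Restoring $C_u$ and $C_v$.** Put $c_u=\langle u,\mathbf 1\rangle/\sqrt k$. By Lemma B.2, the density of $C_uG$ relative to that of $G$ is
$$\omega_u(X)=c_u^{-k}\exp\big(-\tfrac12(c_u^{-2}-1)\|X^\top e\|^2\big)\le c_u^{-k},$$
for a unit vector $e$. Computing the volume of a simplex in polar coordinates gives
$$\mathbb E\,c_u^{-k}=\frac{k^{k/2}2^k}{k!\,\operatorname{Vol}(B_2^k)}=e^{O(k)}.$$
Both upper bounds in (b) follow.

Call $u$ *balanced* if $\max u_i\le2\min u_i$. This event has probability $e^{-O(k)}$ and implies $c_u\ge1/2$. Let $\mathcal N$ be the event that $GH$ has negative spectrum and $\|G\|_F^2,\|H\|_F^2\le10mk$. Then $\mathbb P(\mathcal N)\ge q_m-2e^{-3mk}$.

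The event $\mathcal N$ is invariant under $(G,H)\mapsto(OG,HO^\top)$ and $(G,H)\mapsto(GO^\top,OH)$. Hence $\mathbb E[\|G^\top e\|^2\mid\mathcal N]\le10k$, and likewise for $H$. Applying Jensen's inequality to $\omega_u(G)\omega_v(H)$ conditionally on $\mathcal N$ gives
$$\mathbb P_*\big(u,v\text{ balanced},\ \operatorname{spec}M\subset(-\infty,0)\big)\ge2^{-m^2/2-O(m)}.\tag{6}$$
This proves (b). ∎

### A.2 Proof of Theorem 4.2

**(a) Upper bounds.** Fix $\gamma'<\gamma$. By Theorem 4.1 and Lemma B.2(c), the expected number of equilibria of support size $m+1$ that are stable at some step size is at most
$$C\exp(mL-\gamma'm^{3/2}).\tag{7}$$
The function $a-\gamma a^{3/2}$ is positive exactly on $(0,27/(8\pi^2))$. Its maximum is $1/(2\pi^2)$, attained only at $a_*=3/(2\pi^2)$.

Sum (7), apply Markov's inequality, and let $\gamma'\uparrow\gamma$. This proves both upper bounds. It also shows that, with high probability, at most $\exp((1/(2\pi^2)-c_\epsilon)L^3)$ members of $\mathcal E$ have $|k/L^2-a_*|>\epsilon$.

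**(a) Lower bounds.** Fix $0<a<27/(8\pi^2)$ and let $m=\lfloor aL^2\rfloor$. It suffices to find $\exp((a-\gamma a^{3/2}-o(1))L^3)$ equilibria of this support size with $\operatorname{spec}M\subset(-1,0)$.

Equilibria that use very small probabilities may overlap one another, so we thin them before taking second moments. With $h_0$ as in Lemma B.2(d), set
$$\rho=L^5/\sqrt{\log n},\qquad\rho_1=1/(4k^2h_0).$$
Choose a maximal $\rho$-separated set in the spherical cap of radius $k^{-2}$ about $\mathbf 1/\sqrt k$. Let $\mathcal V$ be the union of the disjoint caps of radius $\rho_1$ about its points. For $v\in\mathcal V$, let $\hat v$ be the center of its cap, and set $\hat u=u$. Volume comparison gives
$$\mathbb P_*(v\in\mathcal V)\ge e^{-O(k)}(k^{-2}\rho_1/\rho)^m=e^{-O(k\log L)}.$$

Let $E_{IJ}$ be the event that both margin events of Lemma B.2(d) hold and that
$$u\in\mathcal U,\qquad v\in\mathcal V,\qquad\|G\|\le k^2,\qquad\operatorname{spec}M\subset(-1,0).$$
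The norm condition fails with probability $e^{-\Omega(k^4)}$, which is negligible in (4). Given $\epsilon>0$, a suitable $f$ in (3)–(4) therefore makes $Z=\sum\mathbf 1_{E_{IJ}}$ satisfy
$$\mathbb EZ\ge\exp\big((a-\gamma a^{3/2}-\epsilon)L^3\big).$$

On $E_{IJ}$, each row $a_i$ with $i\in I$ has component $h\ge h_0+1/h_0$ along $v$ and orthogonal component of norm at most $k^2+2$. Thus
$$\langle a_i,\hat v\rangle\ge h(1-\rho_1^2/2)-\rho_1(k^2+2)\ge h_0.$$
Regard $\hat v$ as a vector in $\mathbb R^n$. It determines both supports:
$$J=\operatorname{supp}\hat v,\qquad I=\{i:(A\hat v)_i\ge h_0\}.$$
Distinct events that occur together therefore have distinct centers. These are at distance at least $\rho$: by construction if $J=J'$, and because their nonzero entries exceed $1/(2\sqrt k)$ otherwise. Lemma B.6 and Chebyshev's inequality give $Z\ge\mathbb EZ/2$ with high probability, when $\epsilon$ is small.

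**(b)** Put $\ell=\log_2\log n$. The expected number of members of $\mathcal E$ of support size $m+1$ is at most $2^{m(\ell-m/2+C)}$. Summing and applying Markov's inequality gives the two upper bounds. The bound $4(\pi\log n)^me^{-cm^2}$ similarly handles arbitrary step sizes.

For the lower bounds, let $E_{IJ}$ require the event in (6) and both margin events, with $\hat u=u$ and $\hat v=v$. Balanced unit vectors with different supports are at distance at least $1/(2\sqrt k)$, so Lemma B.6 applies. We have $\mathbb EZ\ge2^{m(\ell-m/2-C)}$. Take $m=\lfloor\ell\rfloor$ for the count and $m=\lfloor2\ell-2C-2\rfloor$ for the largest support. ∎

### A.3 Proof of Theorem 4.3

Divide the game at $w$ by $\sqrt{1+\|w\|^2}$, making it a Gaussian game. Let $\sigma$ be the maximum of this factor on $\mathcal W$, and take $k=2d+2$.

Consider the pairs $\Xi=(U^\top A_{IJ},U^\top B_{IJ}^\top)$ of full rank such that $u,v>0$ and, for both methods, $M$ has distinct eigenvalues in $(-\sigma^{-2},0)$. They form an open set $\mathcal O$. It contains $(DU^\top,-DU^\top)$ for any diagonal $D$ with small distinct positive entries. Fix a closed ball $\mathcal K\subset\mathcal O$.

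At a fixed $w$, let $E_{IJ}$ require $\Xi\in\mathcal K$ and both margin events, with $\hat u=u$ and $\hat v=v$. Lemma B.2(d) gives $\mathbb EZ\ge c(\log n)^{2d+1}$. The entries of $u$ and $v$ are bounded below on $\mathcal K$, so Lemma B.6 gives
$$\mathbb P(Z=0)=O\big((\log n)^{-2d-1}\big).$$

Let $\delta=(\log n)^{-2}$ and choose a maximal $\delta$-separated set $\{w_\alpha\}\subset\mathcal W$. It has $O((\log n)^{2d})$ points. With high probability, some $E_{IJ}$ holds at every $w_\alpha$, and all base-matrix entries are $O(\sqrt{\log n})$.

Follow the chosen supports over the ball of radius $2\delta$ about $w_\alpha$. The pair $\Xi$ stays in a fixed compact subset of $\mathcal O$, so $u$ and $v$ are $O(\sqrt{\log n})$-Lipschitz in $w$. Each $\langle a_i,v\rangle$ changes by $O(\delta\log n)=o(1/h_0)$, and likewise for the other player. Unused actions therefore remain strictly worse.

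We obtain an $O(\sqrt{\log n})$-Lipschitz branch $z_\alpha(w)$ of equilibria. Undoing the normalization leaves the spectrum of $M$ in $(-1,0)$, so these equilibria are stable as required.

Give $z_\alpha(w)$ a weight proportional to $(2\delta-\|w-w_\alpha\|)_+$. At each $w\in\mathcal W$, only $O_d(1)$ of these numbers are nonzero, and their sum is at least $\delta$. The normalized weights are thus $O(1/\delta)$-Lipschitz in $\ell_1$. Since the strategy space has diameter two, (b) follows. ∎

## B SUPPLEMENTARY TECHNICAL LEMMAS

### B.1 Linearization

**Lemma B.1.** *Pure equilibria of a nondegenerate game are stable at every step size. For $k\ge2$, the following hold for both methods.*

*(a) If $\operatorname{spec}M\subset(-\eta^{-2},0)$, the equilibrium is $\eta$-stable.*

*(b) If it is $\eta$-stable, then $\alpha_j=\eta\sqrt{|\lambda_j|}$ lies in $(0,1)$ and $|\theta_j|\le\min\{1/3,2\alpha_j\}$.*

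*In particular, stability implies (1), and stability for all sufficiently small $\eta$ is equivalent to $\operatorname{spec}M\subset(-\infty,0)$.*

*Proof.* The face spanned by the supports is locally invariant. An unused action with payoff deficit $g>0$ contributes the eigenvalue $e^{-\eta g}$ under MP and $0$ under EG. On the face,
$$DT_\eta=\mathrm{Id}+\eta\mathcal J+\eta^2\mathcal J^2,\qquad\mathcal J=\begin{pmatrix}0&P_xU^\top A_{IJ}U\\P_yU^\top B_{IJ}^\top U&0\end{pmatrix}.$$
The product of the two nonzero blocks is a cyclic rearrangement of $M$. The eigenvalues on the face are therefore $1\pm\zeta+\zeta^2$, where $\zeta^2=\eta^2\lambda_j$. Dropping the index,
$$\max_\pm|1\pm\zeta+\zeta^2|^2=1+\alpha^2(1-2\cos\theta)+\alpha^4+2\alpha(1+\alpha^2)|\sin(\theta/2)|.$$
For $\theta=0$ this gives (a). If the expression is below one, then $0<\alpha<1$ and
$$|\sin(\theta/2)|<\frac{\alpha(1-\alpha^2)}{2(1+\alpha^2)}\le\min\{0.151,\alpha/2\}.$$
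This gives (b). For (1), note that $\alpha_j=\alpha_1e^{-t_j/2}$. ∎

*Proof of Proposition 3.1.* A stable equilibrium attracts a relative neighborhood, which has positive measure.

Since $M$ has a density (Lemma B.2), almost surely no eigenvalue of $DT_\eta$ at an equilibrium has modulus zero or one. Every other equilibrium is then hyperbolic with an unstable direction, so its local stable manifold is a null set. Any orbit converging to it eventually enters this manifold.

The MP map is real analytic. Its Jacobian determinant is nonzero at a pure profile, where it multiplies each unused coordinate by a positive number. Its critical set is therefore null, and preimages of null sets are null. The basin of a non-stable equilibrium lies in a countable union of such preimages. ∎

### B.2 Conditional Law of an Equilibrium

Let $a_i\in\mathbb R^J$ be row $i$ of $A$ restricted to $J$. Put $\bar a=k^{-1}\sum_{i\in I}a_i$ and $h=\langle\bar a,v\rangle$, so that $\langle a_i,v\rangle=h$ for $i\in I$. Let $\Phi$ and $\phi$ be the standard normal distribution function and density.

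**Lemma B.2.**

*(a) Under $\mathbb P_*$, the variables $u,v,G,H$ are independent. The vectors are uniform on the positive part of the sphere. The matrices have density proportional to $|\det X|e^{-\|X\|_F^2/2}$, and their QR diagonals are independent variables $\chi_k,\dots,\chi_2$.*

*(b) For EG, $C_uC_u^\top=\mathrm{Id}-(1-c_u^2)ee^\top$ for a unit vector $e$, where $c_u=\langle u,\mathbf 1\rangle/\sqrt k$. For MP, the $j$th largest singular value of $C_u$ lies between the $j$th and $(j+1)$st largest entries of $x$.*

*(c) For $n\ge3$, the expected number of equilibria of support size $k$ is at most $4(\pi\log n)^m$.*

*(d) Let $2\le k\le L^3$, and define $h_0$ by $1-\Phi(h_0)=k/n$. Let $\hat v$ be a unit vector determined by $v$. The **margin event** for $A$ is*
$$h\ge h_0+1/h_0,\qquad\|\bar a-hv\|\le2,\qquad\max\{\langle a_i,v\rangle,\langle a_i,\hat v\rangle\}<h_0\quad(i\notin I).$$
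*Given $U^\top A_{IJ}$, it has probability at least $e^{-O(k)}(\log n)^{m/2}/\binom nk$. The same holds for $B$, with $u$ and $\hat u$.*

*Proof.* (a) The matrix $U^\top A_{IJ}$ is standard Gaussian of size $m\times k$. By orthogonal invariance, its kernel is uniform, and $G$ is isotropic and independent of the kernel. The stated density and QR law are the Wishart singular-value law and Bartlett's decomposition (Muirhead, 1982).

The vector $\bar a\sim N(0,\mathrm{Id}/k)$ and the rows outside $I$ are independent of this matrix. The equilibrium conditions involving $A$ are $v>0$ and $\langle a_i,v\rangle<h$ for $i\notin I$. Given $(v,G)$, they hold with probability $\mathbf 1_{v>0}\,\mathbb E\Phi(h)^{n-k}$, where $h\sim N(0,1/k)$. The conditions involving $B$ are independent and symmetric.

(b) Use $UU^\top=\mathrm{Id}-\mathbf 1\mathbf 1^\top/k$. This immediately gives the EG formula. For MP, $V_u^\top x=0$ gives $C_uC_u^\top=V_u^\top(\operatorname{diag}x)^2V_u$. Apply Cauchy interlacing.

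(c) Let $q=2^{-m}\mathbb E\Phi(h)^{n-k}$. The expected number is $(\binom nkq)^2$, and $h$ has density $\sqrt k(2\pi)^{m/2}\phi^k$. Substitute $s=1-\Phi(h)$ and use $\phi(h)\le s\sqrt{2\log(1/s)}$. This gives
$$\binom nkq\le\pi^{m/2}\,\mathbb E\big(\log(1/S)\big)^{m/2},$$
where $S$ is the $k$th smallest of $n$ uniform variables. Since $\mathbb P(S\le s)\le(ns)^k$, the variable $\log(1/S)$ is stochastically at most $\log n+Y/k$, with $Y$ standard exponential. The expectation is at most $(\log n)^{m/2}\,\mathbb Ee^{Y/2}=2(\log n)^{m/2}$.

(d) The three conditions are conditionally independent. Normal tail estimates bound the first below by $e^{-O(k)}h_0^m(k/n)^k$. The second has probability at least $3/4$, and the third at least $(1-2k/n)^n$. Use $\binom nk\ge(n/k)^k$ and $h_0^2=2\log n-O(L)$. ∎

### B.3 Invariant Flags

Let $\mathbf b$ be a composition of $m$, and let $O_{\mathbf b}$ be the corresponding block-diagonal orthogonal group. If a matrix $X$ preserves a flag $\xi$ of type $\mathbf b$, write $X^\xi$ for its block upper triangular form in an adapted orthonormal basis.

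**Lemma B.3.** *Let $X$ be isotropic with a density, and let $R$ be its triangular QR factor. Let $\kappa$ be independent and Haar distributed on $O_{\mathbf b}$. If $\Psi\ge0$ depends only on singular values and the spectra of the diagonal blocks, then*
$$\mathbb E\sum_{X\xi=\xi}\Psi(X^\xi)=\mathbb E\Big[\Psi(\kappa R)\prod|1-\mu/\lambda|\Big].\tag{8}$$
*The product is over eigenvalues $\lambda,\mu$ of $\kappa R$ with $\mu$ in a later block than $\lambda$. In particular, with $r_j=r_j(X)$,*
$$\mathbb P\big(\operatorname{spec}X\subset(-\infty,0)\big)=2^{-m}\,\mathbb E\Big[\mathbf 1_{r_1>\dots>r_m}\prod_{i<j}(1-r_j/r_i)\Big],\tag{9}$$
$$\mathbb P\big(\operatorname{spec}X\subset(-1,0)\big)\ge\frac{2^{-m}}{m!}\,\mathbb E\Big[\mathbf 1_{\|X\|<1}\prod_{i<j}|1-r_j/r_i|\Big].\tag{10}$$

*Proof.* Condition on the diagonal matrix $\Sigma$ of singular values. After an orthogonal conjugation, $X=O\Sigma$ with $O$ Haar. Give $O(m)$ a bi-invariant metric and the flag manifold $\mathcal F=O(m)/O_{\mathbf b}$ the quotient metric.

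The manifold $\{(O,\xi):O\Sigma\xi=\xi\}$ fibers over $\mathcal F$, with fibers isometric to $O_{\mathbf b}$. Its tangent vectors satisfy $\Omega\cdot\xi=(\mathrm{Id}-D)\dot\xi$. Here $\Omega=\dot OO^{-1}$, and $D$ is the derivative at $\xi$ of the action of $O\Sigma$ on $\mathcal F$.

The map $\Omega\mapsto\Omega\cdot\xi$ is an isometry on the orthogonal complement of the fiber. Relative to base volume times fiber volume, projection to $O(m)$ therefore has Jacobian $|\det(\mathrm{Id}-D)|$. The operator $D$ is conjugation on matrices modulo block upper triangular ones, so its eigenvalues are the ratios $\mu/\lambda$.

Write $\xi=g\xi_0$, where $\xi_0$ is the coordinate flag and $g$ is Haar, and factor $\Sigma g=QR$. The fiber over $\xi$ is $\{g\kappa Q^{-1}:\kappa\in O_{\mathbf b}\}$, and on it $g^{-1}O\Sigma g=\kappa R$. The area formula gives (8), since $\operatorname{Vol}O(m)=\operatorname{Vol}\mathcal F\cdot\operatorname{Vol}O_{\mathbf b}$.

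For complete flags, a negative spectrum requires $\kappa=-\mathrm{Id}$, which has probability $2^{-m}$. A matrix with distinct negative eigenvalues has $m!$ invariant complete flags, exactly one of them ordered by decreasing modulus. This gives (9) and (10). ∎

### B.4 Energy Bound

**Lemma B.4.** *Let $\lambda_1,\dots,\lambda_m$ be nonzero, ordered by decreasing modulus, and satisfy (1).*

*(a) For $i<j$, we have $-\log|1-\lambda_j/\lambda_i|\ge\frac14|\lambda_j/\lambda_i|$.*

*(b) For fixed $\beta>0$, uniformly over such sequences,*
$$\mathcal H+\beta\sum_jt_j\ge(\gamma\sqrt\beta-o(1))m^{3/2}.$$

*Proof.* Write $\lambda_j/\lambda_i=re^{i\vartheta}$, with $r\le1$ and $|\vartheta|\le2/3$. Then $|1-re^{i\vartheta}|^2\le1-r/2$, which proves (a).

For (b), fix $\epsilon>0$ and choose $t_*$ with $4e^{-t_*/2}\le1-e^{-\epsilon}$. By (a), we may assume that only $O(m^{3/4})$ indices have $t_j<t_*$, since otherwise $\mathcal H$ alone exceeds the claimed bound. Discard those indices, leaving $m'=m-o(m)$. Each remaining pair satisfies
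$$|1-re^{i\vartheta}|\le1-r+r|\vartheta|\le1-re^{-\epsilon}.$$
The function $\psi_\epsilon(t)=\psi(t+\epsilon)$ is bounded and convex. Summing over the remaining indices,
$$\mathcal H\ge\tfrac12\sum_{i,j}\psi_\epsilon(|t_i-t_j|)-O(m).$$

We have $\psi_\epsilon(t)=\int_0^\infty(l-t)_+\psi_\epsilon''(l)\,dl$. Put $c=\int_0^\infty\psi_\epsilon$. Then $\nu(dl)=l^2\psi_\epsilon''(l)\,dl/(2c)$ is a probability measure with finite mean. The function $\varrho_l=l^{-1}\sum_j\mathbf 1_{[t_j,t_j+l]}$ has integral $m'$, and
$$l^2\!\int\varrho_l^2=\sum_{i,j}(l-|t_i-t_j|)_+,\qquad\int s\varrho_l(s)\,ds=\sum_jt_j+\frac{m'l}2.$$
Consequently,
$$\mathcal H+\beta\sum_jt_j\ge\int\!\!\int_0^\infty\big(c\varrho_l(s)^2+\beta s\varrho_l(s)\big)\,ds\,\nu(dl)-O(m).$$
For $\varrho\ge0$ and any $S>0$,
$$c\varrho^2+\beta s\varrho\ge\beta S\varrho-\beta^2(S-s)_+^2/(4c).$$
Taking $S=2\sqrt{cm'/\beta}$ bounds the inner integral below by $\frac43\sqrt{c\beta}\,(m')^{3/2}$. Let $\epsilon\downarrow0$, so that $c\to\pi^2/6$. ∎

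### B.5 QR Factor of a Graded Gaussian Matrix

The next proof is a leave-one-out argument of the type used by Silverstein & Bai (1995). It needs two standard estimates.

- The singular values of a $p\times q$ standard Gaussian matrix, $p\ge q$, lie in $[\sqrt p-\sqrt q-t,\sqrt p+\sqrt q+t]$ except with probability $2e^{-t^2/2}$ (Davidson & Szarek, 2001).
- For a standard Gaussian vector $z$ and $\Sigma\succeq0$, we have $|z^\top\Sigma z-\operatorname{tr}\Sigma|\le2\sqrt{t\|\Sigma\|\operatorname{tr}\Sigma}+2t\|\Sigma\|$ except with probability $2e^{-t}$ (Laurent & Massart, 2000).

**Lemma B.5.** *Let $f,\tau_j,b$ be as in Appendix A.1. Let $D=\operatorname{diag}(s_1,\dots,s_m)$ with $s_i=(1+O(k^{-1/2}))e^{-\tau_i}$, and let $G_0$ be standard Gaussian. With probability tending to one, for all $2b\le j\le m-2b$,*
$$r_j(DG_0)^2=(1+O(k^{-0.1}))\,j\,e^{-2\tau_j}.$$

*Proof.* Every estimate below fails with probability $k^{-\omega(1)}$, so union bounds over $i$ and $j$ are harmless. Fix $j$ and multiply $D$ by $e^{\tau_j}$. Let $z_i\in\mathbb R^j$ consist of the first $j$ entries of row $i$ of $G_0$. Put
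$$S=\sum_is_i^2z_iz_i^\top,\qquad S_i=S-s_i^2z_iz_i^\top.$$
Then $r_j^{-2}=(S^{-1})_{jj}$.

We first show that $\|S_i^{-1}\|\le k^{-0.4}$. Omit row $i$. Call the rows with index at most $j-b$ *heavy*, and those with index in $(j-b,j+\sqrt k]$ *medium*. Their weights $s^2$ are at least $e^{ck^{0.01}}$ and $c$, respectively.

The unweighted heavy matrix has all nonzero singular values at least one. Its kernel $E$ has dimension $b$ or $b+1$. The unweighted medium matrix is independent of $E$ and has norm at most $3\sqrt k$. Its least singular value on $E$ is at least
$$\sqrt{b+\sqrt k-2}-\sqrt{b+1}-\log k\ge k^{0.245}/4.$$
If a unit vector $e$ is at distance at least $1/k$ from $E$, the heavy rows give $e^\top S_ie\ge k^{0.4}$. Otherwise the medium rows do.

Now let $\xi=\operatorname{tr}S^{-1}$ and $\xi_i=z_i^\top S_i^{-1}z_i$. We have $0\le\operatorname{tr}S_i^{-1}-\xi\le\|S_i^{-1}\|$, so concentration gives $|\xi_i-\xi|\le k^{-0.1}(1+\xi)$. By the Sherman–Morrison formula,
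$$j=\operatorname{tr}(S^{-1}S)=\sum_i\frac{s_i^2\xi_i}{1+s_i^2\xi_i}.\tag{11}$$
On the other hand, uniformly for $a\in[1/2,2]$,
$$\sum_i\frac{s_i^2a}{1+s_i^2a}=j+\frac{\sqrt k\,\log a}{2f'(j/k)}+O(1).\tag{12}$$
To see this, subtract $\mathbf 1_{i\le j}$ from each summand. The differences decay exponentially in $|i-j|/\sqrt k$. Replacing $\log s_i$ by $-f'(j/k)(i-j)/\sqrt k$, and then the sum by an integral, costs $O(1)$. Evaluating the integral gives (12).

The summands in (11) are increasing in $\xi_i$. Comparing with (12) gives $\xi=1+O(k^{-0.1})$. Finally, the law of $S$ is invariant under orthogonal conjugation. Thus $(S^{-1})_{jj}$ has the law of $z^\top S^{-1}z/\|z\|^2$ for an independent Gaussian $z$. This equals $(1+O(k^{-0.1}))/j$. ∎

### B.6 Second Moment Bound

**Lemma B.6.** *Let $2\le k\le L^3$ and $\rho=L^5/\sqrt{\log n}$. For supports $I,J$ of size $k$, let $E_{IJ}$ be determined by the columns $J$ of $A$ and the rows $I$ of $B$. Suppose that on $E_{IJ}$ there are unit vectors $\hat u,\hat v$, supported on $I,J$, with*
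$$(A\hat v)_i\ge h_0\quad(i\in I),\qquad(B^\top\hat u)_j\ge h_0\quad(j\in J).$$
*Suppose also that whenever two distinct events occur, $\|\hat v-\hat v'\|\ge\rho$ or $\|\hat u-\hat u'\|\ge\rho$. Then $Z=\sum\mathbf 1_{E_{IJ}}$ satisfies $\operatorname{Var}Z\le\mathbb EZ+o(1)$.*

*Proof.* Two events are independent if $I\cap I'=J\cap J'=\emptyset$. We show that the joint probabilities of all other distinct pairs sum to $o(1)$. For $t\ge2$, we have $\mathbb P(\chi_{2k}^2\ge t)\le t^ke^{-t/2}$. At $t=h_0^2$, this is at most $n^{-1}e^{O(kL)}$.

Suppose $I\cap I'\ne\emptyset$ and $J\cap J'=\emptyset$. The two events force $2k$ disjoint row segments of $A$ and $2k$ disjoint column segments of $B$ to have norm at least $h_0$. This has probability at most $n^{-4k}e^{O(k^2L)}$. There are at most $n^{4k-1}e^{O(k)}$ such pairs, so their total contribution is $o(1)$. The opposite case is symmetric.

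Suppose both intersections are nonempty, and put $s=|I\cup I'|+|J\cup J'|$. Restrict both matrices to $(I\cup I')\times(J\cup J')$. Every row of $A$ and every column of $B$ then has norm at least $h_0$.

If $\|\hat v-\hat v'\|\ge\rho$, a shared row has inner product at least $2h_0$ with $\hat v+\hat v'$, whose squared norm is at most $4-\rho^2$. That row therefore has squared norm at least $h_0^2(1+\rho^2/4)$. If $\|\hat u-\hat u'\|\ge\rho$, the same holds for a shared column. The joint probability is at most
$$n^{-s}\exp\big(O(k^2L)-\rho^2h_0^2/8\big).$$
There are at most $n^se^{O(k)}$ pairs for each $s\le4k$. Their total contribution is at most $\exp(O(L^7)-L^{10}/5)=o(1)$. ∎
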